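# Well-Posedness of Semimartingale Optimal Transport for Local-Stochastic Volatility Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the calibration, by semimartingale optimal transport, of one asset whose reference variance and correlation are adapted functionals of a Brownian motion. The factors may be degenerate, rough or non-Markovian, and the volatility is not assumed to be bounded above or away from zero. The data are either finitely many option prices, in the relative interior of the admissible set, or an entire regular Dupire surface. In both cases we prove that the optimal model is unique among all weak models, that it is a strong solution in feedback form, and that it is stable in the adapted Wasserstein distance of order two. Models calibrated to finer and finer grids of noisy quotes converge to the model calibrated to the surface. The results apply to Heston and rough Bergomi references and, for finitely many quotes, to stochastic interest rates and discretely monitored exotic options. No Hamilton–Jacobi–Bellman equation is used. We show instead that optimality forces the volatility to satisfy an averaged Yamada–Watanabe condition.

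## Introduction

A stochastic volatility model is chosen for its dynamics, and it rarely reproduces the quoted option prices. Semimartingale optimal transport corrects it by selecting, among all the models that fit the quotes, the one whose volatility is closest to that of the reference. For this to define a pricing model, the minimizer must be unique and must depend continuously on the data. One would also like it to be a functional of the driving noise, and to have a limit as the quotes fill out a surface. This paper establishes these four properties.

Let $B$ be the Brownian motion that drives the factors. We consider all discounted log-prices of the form
$$dX_t=-\tfrac12\beta_t\,dt+\gamma_t\cdot dB_t+\sqrt{\beta_t-|\gamma_t|^2}\,dW_t ,$$
on arbitrary filtered spaces. We minimize
$$\mathbb E\int_0^TF(t,B,\xi_t)\,dt,\qquad \xi=(\gamma,\beta),$$
under the calibration constraints. The cost is convex in $\xi$, and its dependence on $t$ and on the past of $B$ is only measurable. The constraints are finitely many prices, or the marginals of $X$ at all times, or, for exponential tails, the marginals on any set of maturities.

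Our main result, Theorem 3.3, provides a progressively measurable functional $\xi^\star$ on Wiener space such that
$$\text{a model is optimal}\iff \xi=\xi^\star(B,W).$$
Thus the optimizer is unique, pathwise and in law, and it uses no randomness beyond $(B,W)$. For Markovian factors $Y$ and European options, $\xi^\star_t$ is a function of $(t,X_t,Y_t)$ (Corollary 3.4). Theorem 3.6 shows that every asymptotically calibrated minimizing sequence satisfies
$$\mathbb E\int_0^T|\xi^n_t-\xi^\star_t|^2\,dt\longrightarrow0 .$$
Continuity in the data and convergence from finite grids to the surface follow, both in adapted Wasserstein distance (Corollary 3.7).

The proof compares an optimal model with a competitor. We perturb the log-price by a Gaussian noise of size $\varepsilon$ and average the coefficients over the perturbed state. By Jensen's inequality, the cost drops by the mean square oscillation of the volatility at scale $\varepsilon$. We then show that the constraints can be restored at a cost $o(\varepsilon)$. The oscillation is therefore $o(\varepsilon)$, and this makes the local time at zero of the difference of two optimizers vanish.

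The local time argument restricts us to one calibrated asset, although the number of factors is arbitrary. Our costs penalize extreme volatilities instead of confining them to a band. We obtain no rate of convergence.

Transport along semimartingales was studied by Tan and Touzi [TT13], and variational calibration goes back to Avellaneda, Friedman, Holmes and Samperi [AFHS97]. Guo, Loeper and Wang [GLW22] introduced the local-stochastic volatility problem. They proved existence and duality, and identified the optimal coefficients under the hypothesis that a twice differentiable dual optimizer exists. The method has been applied to stochastic interest rates [JLO23] and to lifted rough Heston models [Pre26a].

The closest earlier work is that of Chassagneux, Crépey, Loeper and Ruelland [CCLR26a]. They prove uniqueness and adapted Wasserstein continuity for finitely many quotes, in any dimension. Their proof rests on the parabolic regularity results of [CCLR26b], so it needs a finite-dimensional state, bounded characteristics, uniform ellipticity and a smooth Hamiltonian. These hypotheses exclude the Heston problem of [GLW22], rough factors and, as the authors point out, an integrated short rate. A continuum of quotes also lies outside their framework. For one particular cost and no factors, uniqueness and a strong representation are known from the Bass martingale [BBHK20].

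A different way to fit a surface multiplies the reference volatility by a leverage function. It leads to a singular McKean–Vlasov equation, whose well-posedness is studied in [JZ20, LSZ20, Mus24, Pre26b]. That equation selects a different model, and our results make no claim about it.

Several ingredients are borrowed. Deriving regularity from a comparison with a perturbed minimizer is an idea of Brenier [Bre99]; see also Santambrogio [San18]. The local time approach to the Yamada–Watanabe theorem [YW71] is taken from Le Gall [LG83]. We use the superposition principle of Lacker, Shkolnikov and Zhang [LSZ23], relaxed controls [ENJ87], and the principle that strict convexity turns weak convergence into strong convergence [Vis84]. Optimal volatility controls need not be strong in general: Wang and Zhang [WZ17] give a counterexample based on Barlow's equation [Bar82].

Section 1 sets up the problem and constructs the competitor. Section 2 proves the oscillation estimate. Section 3 deduces uniqueness and stability. Appendix A checks the assumptions on the examples.

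## 1. The calibration problem and its projections

### 1.1 Notation and probabilistic framework

Fix $T>0$, $x_0\in\mathbb R$ and $k\ge1$. On the closed convex set
$$\Xi:=\{\xi=(\gamma,\beta)\in\mathbb R^k\times\mathbb R:\ \beta\ge|\gamma|^2\}$$
define $a(\xi):=\beta-|\gamma|^2$ and $\sigma(\xi):=(\gamma,\sqrt{a(\xi)})\in\mathbb R^{k+1}$. We write $\mathcal L:=\frac12(\partial_x^2-\partial_x)$. The letter $C$ denotes constants that do not depend on the small parameter $\varepsilon$.

A *model* $\mathsf M$ consists of a filtered probability space, a Brownian motion $(B,W)$ in $\mathbb R^k\times\mathbb R$, and a progressive $\Xi$-valued process $\xi$ with $\int_0^T\beta_t\,dt<\infty$. We set $a_t=a(\xi_t)$, $\sigma_t=\sigma(\xi_t)$ and
$$X_t=x_0+\int_0^t\sigma_u\cdot d(B,W)_u-\frac12\int_0^t\beta_u\,du,\qquad S=e^X .$$
Then $S$ is a positive local martingale. The filtration of $B$ is denoted by $(\mathcal G_t)$.

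Two standard constructions will be used. First, two models can be *mixed* by choosing between them with an independent coin at time zero. Second, countably many models can be realized with the same $(B,W)$, by drawing their coefficients conditionally independently given $(B,W)$, as in [YW71].

**Theorem 1.1** (Superposition; [LSZ23, Theorem 1.3]). *Let $b,\Sigma,\Gamma$ be $(\mathcal G_t)$-progressive functions of $(t,\omega,z)$, $z\in\mathbb R^n$, with values in $\mathbb R^n$, $\mathbb R^{n\times n}$ and $\mathbb R^{n\times k}$. Suppose that $\Sigma-\Gamma\Gamma^\top$ is symmetric and nonnegative. Let $\rho$ be a continuous $(\mathcal G_t)$-adapted process of probability measures with $\mathbb E\int_0^T\rho_t(|b|^2+|\Sigma|^2)\,dt<\infty$ and*
$$d\rho_t(\varphi)=\rho_t\big(b\cdot\nabla\varphi+\tfrac12\Sigma:\nabla^2\varphi\big)\,dt+\rho_t(\nabla\varphi^\top\Gamma)\,dB_t,\qquad\varphi\in C_c^\infty(\mathbb R^n).$$
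*Then, on an extension on which $(B,W')$ is a Brownian motion, the equation*
$$d\hat Z=b\,dt+\Gamma\,dB+(\Sigma-\Gamma\Gamma^\top)^{1/2}dW'$$
*has a solution with $\operatorname{Law}(\hat Z_t\mid\mathcal G_T)=\rho_t$ for all $t$.*

The cited statement has $n=k$, and dummy coordinates give the general case. For deterministic data and $\Gamma=0$, this is the usual superposition principle [Tre16].

### 1.2 Calibration problem

Let $F_t(\xi)=F(t,B,\xi)\in[0,+\infty]$ be measurable for the product of the $(\mathcal G_t)$-progressive $\sigma$-field and the Borel $\sigma$-field of $\Xi$. The cost of a model is
$$J(\mathsf M):=\mathbb E\int_0^TF_t(\xi_t)\,dt .$$
It depends only on the law of $(B,X)$, because $\xi$ can be read from the quadratic covariations.

**Assumption 1** (Running cost). There are a constant $C_0$ and $(\mathcal G_t)$-progressive processes $h\ge0$ and $\kappa$, with $\mathbb E\int_0^Th_t^2\,dt<\infty$ and $\inf_t\kappa_t>0$ almost surely, such that the following hold for almost every $(t,\omega)$.

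- **(F1)** $F_t$ is convex and lower semicontinuous, it equals $+\infty$ on $\{a=0\}$, and $\beta^2\le C_0F_t(\xi)+h_t$.
- **(F2)** For all $\xi,\xi'\in\Xi$,
$$F_t\Big(\frac{\xi+\xi'}2\Big)+\kappa_t|\sigma(\xi)-\sigma(\xi')|^2\le\frac{F_t(\xi)+F_t(\xi')}2 .$$

Depending on the data, we add one of the following growth conditions.

- **(F3)** $F_t(\gamma,\beta\pm a/2)\le C_0F_t(\gamma,\beta)+h_t$.
- **(F4)** $F_t(\gamma,\beta+1)\le C_0F_t(\gamma,\beta)+h_t$, and $F_t(0,\beta)\le C_0(\beta^r+\beta^{-r})+h_t$ for some fixed $r\ge2$.

Let $\Lambda$ be a probability measure on $\Xi$ with $\int F_t\,d\Lambda<\infty$ and mean $\xi_\Lambda$. Apply Jensen's inequality to $(\xi+\xi_\Lambda)/2$, and then (F2). This gives
$$F_t(\xi_\Lambda)+2\kappa_t\int|\sigma(\xi)-\sigma(\xi_\Lambda)|^2\,\Lambda(d\xi)\le\int F_t\,d\Lambda. \tag{1.1}$$

**Example 1.2.** Let $\bar\xi_t=(\bar\gamma_t,V_t)$ be a $(\mathcal G_t)$-progressive reference, with $\bar a_t:=a(\bar\xi_t)>0$ almost everywhere. Both costs below vanish exactly at $\bar\xi_t$. They are checked in Appendix A.

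(a) The cost of [GLW22] imposes $\gamma=\bar\gamma_t$ and equals, up to normalization, $f(a/\bar a_t)$, where
$$f(u)=(\alpha-1)u^{1+\alpha}+(\alpha+1)u^{1-\alpha}-2\alpha,\qquad\alpha>1.$$
It satisfies (F1)–(F3) if $V$ is continuous and $\mathbb E\int_0^TV_t^n\,dt<\infty$ for all $n$.

(b) To calibrate the correlation as well, take $F_t(\xi)=\Phi_t(\xi)-\Phi_t(\bar\xi_t)-\nabla\Phi_t(\bar\xi_t)\cdot(\xi-\bar\xi_t)$, with
$$\Phi_t(\xi)=\beta^2+|\gamma|^4+|\gamma|^2+a\log\frac a{1+a}-\bar a_t\log a .$$
This cost satisfies (F1)–(F4), with $r=2$, whenever $\mathbb E\int_0^T(V_t^4+|\log\bar a_t|^4)\,dt<\infty$.

Both examples cover the Heston model, with or without the Feller condition, and the rough Bergomi model, for any correlation in $(-1,1)$.

Fix dates $0=\tau_0<\tau_1<\dots<\tau_P=T$ and set
$$Z_t:=(X_{t\wedge\tau_1},\dots,X_{t\wedge\tau_P}).$$
On $(\tau_{p-1},\tau_p]$ we have $dZ_t=e_p\,dX_t$, where $e_p=(\mathbf 1_{\{j\ge p\}})_{j\le P}$.

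**Assumption 2** (Payoffs). The payoff vector $G(B,z)\in\mathbb R^d$, $d\ge0$, is measurable. For some square-integrable $L=L(B)$,
$$|G(B,z)|\le L,\qquad|G(B,z)-G(B,z')|\le L|z-z'|.$$

The price vector of a model is $\pi(\mathsf M):=\mathbb E[G(B,Z_T)]$. An example is the put $(KD_{\tau_p}-e^{z_p})^+$ with a square-integrable stochastic discount factor $D_{\tau_p}(B)$. Forward-start puts and discretely sampled Asian puts also qualify.

**Definition 1.3** (Regular surface). A *regular surface* is a pair of positive continuous functions $\mu,m$ on $(0,T]\times\mathbb R$, of class $C^2$ in $x$, such that each $\mu_t$ is a probability density and
$$\int\varphi\,\mu_t\,dx=\varphi(x_0)+\int_0^t\!\!\int\mathcal L\varphi\;m_u\,dx\,du,\qquad\varphi\in C_c^\infty(\mathbb R). \tag{1.2}$$
With $v:=m/\mu$ denoting the Dupire variance, we also require the following.

1. For every $t_0>0$ there are $C$ and $\ell$ such that, on $[t_0,T]\times\mathbb R$,
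$$v+\frac1v+\sum_{j=1,2}\Big(\frac{|\partial_x^j\mu|}\mu+\frac{|\partial_x^jm|}m\Big)\le C(1+|x|)^\ell. \tag{1.3}$$
2. We have $\sup_t\int|x|^n\mu_t\,dx<\infty$ for all $n$, and $\iint(v^r+v^{-r})\,\mu\,dx\,dt<\infty$.

Black–Scholes surfaces and their finite mixtures are regular. The definition also allows an unbounded local variance and exponential tails in the log-price.

**Assumption 3** (Calibration data). The class $\mathcal A$ of admissible models is given by one of the following cases.

- **(A) Finitely many quotes.** Condition (F3) holds, and $\mathcal A$ contains all models.
- **(B) A full surface.** Condition (F4) holds, $(\mu,m)$ is a regular surface, and $G$ is differentiable in $z$. The class $\mathcal A$ consists of the models with $X_t\sim\mu_t$ for all $t\in(0,T]$.
- **(C) Smiles on any set of maturities.** The hypotheses are those of (B), but $X_t\sim\mu_t$ is imposed only for $t$ in a given set $\mathcal T\subset(0,T]$. In addition, every term on the left of (1.3) other than $v$ is bounded on each $[t_0,T]\times\mathbb R$.

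In (B) and (C) the basic case is $d=0$; a positive $d$ adds exotic quotes to the smiles. An example for (C) is the lognormal mixture whose variance rate is a positive constant plus an exponential variable.

The calibration problem is
$$\mathcal V(\pi):=\inf\{J(\mathsf M):\ \mathsf M\in\mathcal A,\ \pi(\mathsf M)=\pi\},\qquad\mathfrak P:=\{\mathcal V<\infty\}.$$
By mixing, $\mathcal V$ is convex. Throughout the paper, Assumptions 1–3 are in force, and we consider prices such that
$$\pi\in\mathfrak P,\qquad\partial\mathcal V(\pi)\neq\varnothing. \tag{1.4}$$
This holds on the relative interior $\operatorname{ri}(\mathfrak P)$ [Roc70, Theorem 23.4]. In cases (B) and (C) with $d=0$ it is automatic, by the next lemma.

**Lemma 1.4** (Local volatility models). *Assume (F4) and let $(\mu,m)$ be regular. Let $(\mu',m')$ solve (1.2), with probability densities $\mu'_t$ and with $\mu'/\mu$ and $m'/m$ in $[\frac12,2]$. Then some model has marginals $\mu'_t$ and cost at most $C$, where $C$ does not depend on $(\mu',m')$.*

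*Proof.* The function $v'=m'/\mu'$ lies between $v/4$ and $4v$. Theorem 1.1 gives a model with $\xi_t=(0,v'(t,X_t))$ and marginals $\mu'_t$. Condition (F4) and Definition 1.3 bound its cost. ∎

### 1.3 Gaussian perturbation and Markovian projection

Let $\mathsf M$ be a model of finite cost and fix $p\in\{1,\dots,P\}$. A *variance schedule* is a bounded, adapted, absolutely continuous process $s\ge0$ that vanishes on $[0,\tau_{p-1}]$, is constant after $\tau_p$, and satisfies
$$\tilde\xi_t:=(\gamma_t,\beta_t+\dot s_t)\in\Xi,\qquad\mathbb E\int_0^TF_t(\tilde\xi_t)\,dt<\infty .$$
The schedule is allowed to decrease. Given an independent standard Gaussian variable $N$, set
$$\tilde Z_t:=Z_t+\big(\sqrt{s_t}\,N-\tfrac12s_t\big)e_p .$$
Let $\hat\xi_t(z)=\hat\xi(t,B,z)$ be a $\Xi$-valued version of $\mathbb E[\tilde\xi_t\mid\mathcal G_t,\tilde Z_t=z]$ that is jointly measurable and progressive in $(t,B)$. The *defect* of the schedule is
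$$\Delta(s):=\mathbb E\int_0^T\kappa_t\,\big|\sigma(\tilde\xi_t)-\sigma(\hat\xi_t(\tilde Z_t))\big|^2\,dt .$$

**Proposition 1.5** (Projection). *There is a model $\hat{\mathsf M}$, with coefficient $\hat\xi_t(\hat Z_t)$, such that $(B,\hat Z_t)$ and $(B,\tilde Z_t)$ have the same law for every $t$. Moreover,*
$$J(\hat{\mathsf M})+2\Delta(s)\le\mathbb E\int_0^TF_t(\tilde\xi_t)\,dt. \tag{1.5}$$

*Proof.* Write $e(t)=e_j$ on $(\tau_{j-1},\tau_j]$, and $\partial_e=e(t)\cdot\nabla$. For $\varphi\in C_c^\infty(\mathbb R^P)$, let
$$w(z,s):=\mathbb E\,\varphi\big(z+(\sqrt s\,N-s/2)e_p\big).$$
This function is smooth up to $s=0$, with bounded derivatives, and $\partial_sw=\frac12\big((e_p\cdot\nabla)^2-e_p\cdot\nabla\big)w$. Since $\dot s_t=0$ unless $e(t)=e_p$, Itô's formula gives
$$dw(Z_t,s_t)=\tfrac12(\beta_t+\dot s_t)(\partial_e^2-\partial_e)w\,dt+\partial_ew\,(\gamma_t\cdot dB_t+\sqrt{a_t}\,dW_t).$$

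We condition on $\mathcal G_T$. The integral in $W$ disappears, and the integrand in $B$ is replaced by its conditional expectation given $\mathcal G_t$. Both facts follow by testing against stochastic integrals with respect to $B$.

The process $\rho_t:=\operatorname{Law}(\tilde Z_t\mid\mathcal G_T)$ is continuous. It is $(\mathcal G_t)$-adapted, because the increments of $B$ after $t$ are independent of the past of the model and of $N$. It therefore solves the equation of Theorem 1.1 with
$$b=-\tfrac12\hat\beta\,e,\qquad\Sigma=\hat\beta\,ee^\top,\qquad\Gamma=e\,\hat\gamma^\top .$$
Here $\Sigma-\Gamma\Gamma^\top=a(\hat\xi)\,ee^\top$ is nonnegative, and square integrability follows from (F1).

Let $\hat Z$ be the resulting solution, let $\hat X$ be its last coordinate, and put $d\hat W=e\cdot dW'/|e|$. Then $d\hat Z=e\,d\hat X$, and $\hat X$ is the log-price of a model driven by $(B,\hat W)$. Its cost is $\mathbb E\int_0^TF_t(\hat\xi_t(\tilde Z_t))\,dt$. Inequality (1.1), applied to the conditional law of $\tilde\xi_t$ given $\mathcal G_t$ and $\tilde Z_t$, yields (1.5). ∎

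## 2. Optimality and regularity

This section turns optimality into a bound on the defect. The main step in cases (B) and (C) is a recalibration lemma, which we state in Subsection 2.1 and prove in Subsection 2.2.

### 2.1 The defect estimate

**Theorem 2.1** (Defect of an optimizer). *Assume (1.4) and let $\mathsf M$ be optimal. Fix $\tau_{p-1}<t_1<t_2<\tau_p$ and $n\ge1$, and set $A_t:=\int_{\tau_{p-1}}^ta_u\,du$. For small $\varepsilon>0$ there are variance schedules $s^\varepsilon$ such that*
$$s^\varepsilon=\varepsilon^2\ \text{ on }[t_1,t_2]\times\{A_{t_1}\ge1/n\},\qquad\Delta(s^\varepsilon)=o(\varepsilon).$$

In cases (B) and (C) we use the deterministic schedule
$$s_t=\varepsilon^2\min\Big\{1,\frac{(t-t_0)^+}{t_1-t_0}\Big\},\qquad t_0:=\frac{\tau_{p-1}+t_1}2. \tag{2.1}$$
It changes the prescribed marginals, which must then be restored.

**Lemma 2.2** (Recalibration). *In case (B) or (C), let $\mathsf M\in\mathcal A$ have finite cost, and let $\hat{\mathsf M}$ be its projection for the schedule (2.1). For small $\varepsilon$ there is $\mathsf M'\in\mathcal A$ with*
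$$J(\mathsf M')\le J(\hat{\mathsf M})+C\varepsilon^{3/2},\qquad|\pi(\mathsf M')-\pi(\hat{\mathsf M})|\le C\varepsilon^{3/2}.$$

*Proof of Theorem 2.1.* It suffices to construct the schedule together with a model $\mathsf M'\in\mathcal A$ such that
$$J(\mathsf M')+2\Delta(s)\le\mathcal V(\pi)+o(\varepsilon),\qquad|\pi(\mathsf M')-\pi|=o(\varepsilon). \tag{2.2}$$
Indeed, any $\lambda\in\partial\mathcal V(\pi)$ gives
$$J(\mathsf M')\ge\mathcal V(\pi(\mathsf M'))\ge\mathcal V(\pi)-|\lambda|\,|\pi(\mathsf M')-\pi|,$$
and the estimate on $\Delta(s)$ follows.

In case (A), we add variance before $t_1$ and remove it after $t_2$. Set
$$s_t=\begin{cases}\varepsilon^2\min\{1,\,nA_{t\wedge t_1}\},&\tau_{p-1}\le t\le t_2,\\[2pt]\big(s_{t_2}-\varepsilon^{3/2}(A_{t\wedge\tau_p}-A_{t_2})\big)^+,&t>t_2.\end{cases}$$
For small $\varepsilon$ we have $|\dot s_t|\le\varepsilon^{3/2}a_t$. Convexity and (F3) give
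$$F_t(\tilde\xi_t)\le F_t(\xi_t)+2\varepsilon^{3/2}\big(C_0F_t(\xi_t)+h_t\big).$$
By (1.5), the model $\mathsf M'=\hat{\mathsf M}$ satisfies the first part of (2.2). Next, $s_T\le\varepsilon^2$, and $s_T=0$ unless $A_{\tau_p}-A_{t_2}<\varepsilon^{1/2}$. Hence
$$|\pi(\hat{\mathsf M})-\pi|\le C\varepsilon\,\mathbb E\big[L\,\mathbf 1_{\{A_{\tau_p}-A_{t_2}<\varepsilon^{1/2}\}}\big].$$
This is $o(\varepsilon)$, since $a>0$ almost everywhere by (F1).

In cases (B) and (C), take the schedule (2.1). Since $0\le\dot s\le C\varepsilon^2$, convexity, (F4) and (1.5) give
$$J(\hat{\mathsf M})+2\Delta(s)\le\mathcal V(\pi)+C\varepsilon^2.$$
By differentiability of $G$ and dominated convergence,
$$\varepsilon^{-1}\big(\pi(\hat{\mathsf M})-\pi\big)\longrightarrow\mathbb E\big[N\,(e_p\cdot\nabla_z)G(B,Z_T)\big]=0 .$$
The model of Lemma 2.2 therefore satisfies (2.2). ∎

### 2.2 Proof of the recalibration lemma

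Put $\delta:=\varepsilon^{3/2}$. Let $g_s$ be the Gaussian law with mean $-s/2$ and variance $s$, identified with its density when $s>0$. Define
$$\hat\mu_t:=\mu_t*g_{s_t},\qquad\hat m_t:=(m_t+\dot s_t\mu_t)*g_{s_t}.$$
Since $\partial_sg_s=\mathcal L^*g_s$, this pair solves (1.2). At every constrained maturity, $\hat X_t$ has law $\hat\mu_t$.

#### 2.2.1 Exponential tails

In case (C), each $f\in\{\mu_t,m_t\}$ with $t\ge t_0$ satisfies $f(x-y)\le e^{C|y|}f(x)$ and $|f'|+|f''|\le Cf$. Taylor's formula gives $|f*g_s-f|\le Csf$ for $s\le1$. As $1/v$ is bounded for $t\ge t_0$, we obtain
$$|\hat\mu/\mu-1|+|\hat m/m-1|\le C\varepsilon^2 .$$
Lemma 1.4 thus applies to the pair $\delta^{-1}\big(\mu-(1-\delta)\hat\mu,\ m-(1-\delta)\hat m\big)$. Mix the resulting model, with weight $\delta$, and $\hat{\mathsf M}$, with weight $1-\delta$. The mixture has the required properties.

We now turn to case (B), where $\hat\mu/\mu$ may be unbounded. We will stop the paths of $\hat{\mathsf M}$ that reach the far tails, together with a fraction $\delta$ of all paths. The stopped paths are then continued with a local volatility chosen to complete the marginals.

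#### 2.2.2 Comparison on a large interval

For almost every $t$,
$$\mathbb E[\beta_t;\,X_t\in dx]=m_t(x)\,dx. \tag{2.3}$$
Indeed, by Itô's formula and (1.2), the difference of the two sides is annihilated by $\mathcal L^*$. It is therefore of the form $(c_1+c_2e^{-x})\,dx$, and it vanishes because it is a finite measure. By the definition of $\hat\xi$, it follows that $\mathbb E[\hat\beta_t;\,\hat X_t\in dx]=\hat m_t\,dx$.

Take $\ell$ from (1.3) and set $R:=\varepsilon^{-1/(4\ell+4)}$. We claim that
$$|\hat\mu/\mu-1|+|\hat m/m-1|\le C\varepsilon^{7/4}\qquad\text{on }\mathcal O:=\{t<t_0\}\cup\{|x|<R\}. \tag{2.4}$$
The left side vanishes for $t<t_0$. So let $t\ge t_0$, $|x|<R$, $0<s\le\varepsilon^2$ and $f\in\{\mu_t,m_t\}$.

For $|y|\le\varepsilon^{1/2}$, bound (1.3) gives $f(x-y)\le2f(x)$, and hence
$$|f(x-y)-f(x)+yf'(x)|\le CR^\ell y^2f(x).$$
The integral of $f(x-y)g_s(y)$ over this range is therefore $f(x)\big(1+O(R^\ell\varepsilon^2)\big)$.

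For $|y|>\varepsilon^{1/2}$ we have $g_s(y)\le Ce^{-1/(4\varepsilon)}$, and $\int f\,dx\le C$. On the other hand, integrating the bound on $\partial_x\log f$ gives
$$f(x)\ge C^{-1}e^{-CR^{\ell+1}}=C^{-1}e^{-C\varepsilon^{-1/4}}.$$
This range thus contributes at most $C\varepsilon^2f(x)$. Finally, $\dot s_t\,\mu_t*g_{s_t}\le C\varepsilon^2R^\ell m_t$ at $x$. Since $R^\ell\le\varepsilon^{-1/4}$, claim (2.4) follows.

#### 2.2.3 Stopping and the remaining marginals

Let $\zeta_R:=\inf\{t\ge t_0:|\hat X_t|\ge R\}$, with $\inf\varnothing=\infty$. The process $e^{\hat X}$ is a positive supermartingale. Once $\hat X$ is below $-R$, it therefore ends below $1-R$ with conditional probability at least $1-e^{-1}$. The moments of $\hat X_T$ are bounded uniformly in $\varepsilon$, so
$$\mathbb P(\zeta_R\le T)\le e^{x_0-R}+2\,\mathbb P(\hat X_T\le1-R)=O(\varepsilon^j)\quad\text{for every }j. \tag{2.5}$$

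Toss an independent coin at time zero. Set $\zeta=0$ with probability $\delta$, and $\zeta=\zeta_R$ otherwise. Define densities $\mu^\circ$ and $m^\circ$ by
$$\mu^\circ_t\,dx=\mu_t\,dx-\mathbb P(\hat X_t\in dx,\ t<\zeta),\qquad m^\circ_t\,dx=m_t\,dx-\mathbb E[\hat\beta_t;\ \hat X_t\in dx,\ t<\zeta].$$
Subtracting Itô's formula for $\varphi(\hat X_{t\wedge\zeta})$ from (1.2) gives
$$\int\varphi\,\mu^\circ_t\,dx=\mathbb E[\varphi(\hat X_\zeta);\,\zeta\le t]+\int_0^t\!\!\int\mathcal L\varphi\;m^\circ_u\,dx\,du. \tag{2.6}$$

Outside $\mathcal O$ we have $(\mu^\circ,m^\circ)=(\mu,m)$. On $\mathcal O$, write $\mu^\circ=\mu^1+\mu^2$ and $m^\circ=m^1+m^2$, where
$$\mu^1=\mu-(1-\delta)\hat\mu,\qquad m^1=m-(1-\delta)\hat m .$$
By (2.4), both $\mu^1/\mu$ and $m^1/m$ lie in $[\delta/2,2\delta]$. The terms $\mu^2$ and $m^2$ are nonnegative and come from the paths with $\zeta_R\le t$. They vanish for $t<t_0$, and
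$$\iint_{\mathcal O}(\mu^2+m^2)\le\mathbb E\Big[\mathbf 1_{\{\zeta_R\le T\}}\int_0^T(1+\hat\beta_t)\,dt\Big]=O(\varepsilon^j)\quad\text{for every }j, \tag{2.7}$$
by (2.5) and the uniform $L^2$ bound on $\hat\beta$.

In particular, $v^\circ:=m^\circ/\mu^\circ$ is positive and finite almost everywhere. We claim that
$$\iint\big((v^\circ)^r+(v^\circ)^{-r}\big)\,\mu^\circ\,dx\,dt\le C\delta. \tag{2.8}$$
To see this, split the domain into three parts.

- Outside $\mathcal O$ we have $v^\circ=v$. By (1.3) and the moment bounds, this part contributes $O(\varepsilon^j)$ for every $j$.
- On the part of $\mathcal O$ where $\mu^2\le\delta\mu$ and $m^2\le\delta m$, we have $v/6\le v^\circ\le6v$ and $\mu^\circ\le3\delta\mu$. This part contributes at most $C\delta$.
- On the rest of $\mathcal O$, we have $t\ge t_0$, $|x|<R$, and
$$\tfrac\delta2\,v\le v^\circ\le\tfrac2\delta\,v,\qquad\mu^\circ\le\mu\le\delta^{-1}(\mu^2+m^2/v).$$
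By (1.3), the integrand is at most $\mu^2+m^2$ times a fixed power of $1/\varepsilon$. Estimate (2.7) makes this part negligible.

#### 2.2.4 Continuation of the stopped paths

Equation (2.6) has a source term. We remove it by adding a coordinate $y$ that counts down to $\zeta$. On $\mathbb R^2$, set
$$\nu_t:=\mu^\circ_t\,dx\otimes\delta_0+\mathbb P\big((\hat X_\zeta,\zeta-t)\in\cdot\,,\ t<\zeta\le T\big),$$
where the first term is read as $\mathbb P(\zeta=0)\,\delta_{(x_0,0)}$ at $t=0$. These measures have constant mass $\mathbb P(\zeta\le T)$. By (2.6), for $\psi\in C_c^\infty(\mathbb R^2)$,
$$\nu_t(\psi)=\mathbb E\big[\psi(\hat X_\zeta,(\zeta-t)^+);\,\zeta\le T\big]+\int_0^t\!\!\int v^\circ\,\mathcal L\psi(x,0)\,\mu_u^\circ\,dx\,du .$$
So $\nu$ is a narrowly continuous solution of the Fokker–Planck equation with generator
$$\mathbf 1_{\{y=0\}}\,v^\circ\mathcal L-\mathbf 1_{\{y>0\}}\,\partial_y.$$
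By (2.8), Theorem 1.1 applies to the normalized flow. It gives a process $(U,\Theta)$, driven by a Brownian motion $W'$, with $\Theta_t=(\Theta_0-t)^+$. The component $U$ is constant up to time $\Theta_0$, and afterwards it is a log-price with local variance $v^\circ$.

Enlarge the space of $\hat{\mathsf M}$ as follows. Given that model and the coin, on $\{\zeta\le T\}$, draw $(U,W')$ from its conditional law given $(U_0,\Theta_0)=(\hat X_\zeta,\zeta)$, and reveal it progressively after $\zeta$. Let $\mathsf M'$ agree with $\hat{\mathsf M}$ up to $\zeta$. After $\zeta$, keep $B$, use the increments of $W'$, and take the coefficient $(0,v^\circ(t,U_t))$. Given the past at $\zeta$, the new piece is independent of the future of $B$. Hence $\mathsf M'$ is a model.

On $\{\zeta\le t\}$, the law of $X'_t=U_t$ is $\mu^\circ_t\,dx$. Therefore $X'_t\sim\mu_t$ for every $t$, and $\mathsf M'\in\mathcal A$. Since $F\ge0$, conditions (F4), (2.5) and (2.8) give
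$$J(\mathsf M')\le J(\hat{\mathsf M})+\mathbb E\Big[\mathbf 1_{\{\zeta\le T\}}\int_0^Th_t\,dt\Big]+C\delta\le J(\hat{\mathsf M})+C\delta .$$
The last step uses the independence of the coin, and the Cauchy–Schwarz inequality on $\{\zeta_R\le T\}$. In the same way,
$$|\pi(\mathsf M')-\pi(\hat{\mathsf M})|\le2\,\mathbb E[L;\,\zeta\le T]\le C\delta .$$
This proves Lemma 2.2. ∎

## 3. Uniqueness and stability

### 3.1 Compactness and existence

We use the following property of Young measures [CRV04, Chapter 2]. Suppose that $\Pi^n\to\Pi$ narrowly on a product of two Polish spaces, and that all these finite measures have the same first marginal. Then
$$\int\Psi\,d\Pi\le\liminf_n\int\Psi\,d\Pi^n \tag{3.1}$$
for every Borel function $\Psi\ge0$ that is lower semicontinuous in the second variable. Consequently, the integrals converge when $\Psi$ is continuous in the second variable and dominated by an integrable function of the first. In particular, prices are continuous under narrow convergence of the law of $(B,X)$.

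For a model $\mathsf M$, let $\Pi(\mathsf M)$ be the law of $\big((t,B,W),\xi_t\big)$ under $dt\otimes\mathbb P$.

**Lemma 3.1** (Compactness). *Let $J(\mathsf M^n)\to c<\infty$. Along a subsequence, the laws of $(B^n,X^n)$ converge to the corresponding law of a model $\mathsf M$ with $J(\mathsf M)\le c$. If $J(\mathsf M)=c$, then $\Pi(\mathsf M^n)\to\Pi(\mathsf M)$ along this subsequence.*

*Proof.* Let $M^n$ be the martingale part of $X^n$, and let $\Lambda^n=dt\,\delta_{\xi^n_t}$. By (F1), the quantities $\mathbb E\int|\xi^n_t|^2dt$ are bounded. Hence $(\Lambda^n)$ is tight for the Wasserstein topology of order one. The sequence $(M^n)$ is tight by Aldous' criterion, and it is bounded in $L^4$ by the Burkholder–Davis–Gundy inequality.

Let $(B,W,M,\Lambda)$ be a limit in law of $(B^n,W^n,M^n,\Lambda^n)$, equipped with its natural filtration. Write $\Lambda=dt\,\Lambda_t$ with $\Lambda_t$ progressive, and let $\xi_t=(\gamma_t,\beta_t)$ be the mean of $\Lambda_t$. The martingale identities pass to the limit by uniform integrability. Thus $(B,W)$ is a Brownian motion, $M$ is a martingale, and
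$$d\langle M\rangle=\beta_t\,dt,\qquad d\langle M,B\rangle=\gamma_t\,dt,\qquad d\langle M,W\rangle=\Big(\int\sqrt{a}\,d\Lambda_t\Big)dt .$$
By (3.1) and (1.1),
$$\mathbb E\int_0^TF_t(\xi_t)\,dt+2\,\mathbb E\int_0^T\kappa_t\int|\sigma(\xi')-\sigma(\xi_t)|^2\,\Lambda_t(d\xi')\,dt\le c. \tag{3.2}$$
In particular, $a(\xi_t)>0$ almost everywhere. Set $d\bar W=a(\xi_t)^{-1/2}(dM-\gamma_t\cdot dB)$. By Lévy's theorem, $(B,\bar W,\xi)$ is a model. Its log-price is the limit in law of $X^n$, jointly with $B$, and its cost is at most $c$.

If its cost equals $c$, then (3.2) forces $\Lambda_t=\delta_{\xi_t}$. It follows that $\langle\bar W,W\rangle_t=t$, so $\bar W=W$. This gives the last assertion. ∎

**Corollary 3.2** (Existence). *An optimal model exists for every $\pi\in\mathfrak P$.*

*Proof.* Apply Lemma 3.1 to a minimizing sequence. The marginal constraints and the prices pass to the limit. ∎

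### 3.2 Uniqueness of optimal models

We call a model *strong* if its coefficient is progressive for the completed filtration of $(B,W)$.

**Theorem 3.3** (Uniqueness and strong feedback form). *Under Assumptions 1–3, let $\pi$ satisfy (1.4). There is a progressive functional $\xi^\star$ on Wiener space such that a model is optimal if and only if*
$$\xi_t=\xi^\star_t(B,W)\qquad dt\otimes\mathbb P\text{-almost everywhere}.$$
*In particular, the optimal law of $(B,X)$ is unique, and every optimal model is strong. Moreover, $\xi^\star_t=\hat\xi(t,B,Z_t)$ for a measurable function $\hat\xi$ that is progressive in $(t,B)$. If each payoff depends on a single coordinate of $z$, then $Z_t$ can be replaced by $X_t$.*

*Proof.* We first show that two optimal models $\mathsf M^1$ and $\mathsf M^2$ driven by the same $(B,W)$ coincide. We argue by induction on $p$, and assume that $X^1=X^2$ on $[0,\tau_{p-1}]$.

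Add to the initial $\sigma$-field an independent variable $\iota$, uniform on $\{1,2\}$. The model with coefficient $\xi^\iota$ is optimal, and we apply Theorem 2.1 to it. Fix $t_1,t_2,n$ as in that theorem. Let $E_n$ be the event that
$$\int_{\tau_{p-1}}^{t_1}a^i_t\,dt\ge1/n\qquad\text{for }i=1,2.$$

On $[t_1,t_2]\times E_n$ the schedule equals $\varepsilon^2$, so $\tilde\xi_t=\xi^\iota_t$. The first $p-1$ coordinates of $\tilde Z_t$ do not depend on $\iota$, and all the others equal $X^\iota_t+\varepsilon N-\varepsilon^2/2$. Let $\hat\sigma_t(y)$ be the value of $\sigma(\hat\xi_t(\cdot))$ when this common coordinate is $y$. The function $\hat\sigma_t$ depends on neither $\iota$ nor $N$. Integrating out these two variables gives
$$\Delta(s^\varepsilon)\ge\frac12\,\mathbb E\Big[\mathbf 1_{E_n}\int_{t_1}^{t_2}\kappa_t\sum_{i=1,2}\int|\sigma^i_t-\hat\sigma_t(y)|^2\,g_{\varepsilon^2}(y-X^i_t)\,dy\,dt\Big].$$
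For every $y$ we have $\sum_i|\sigma^i_t-\hat\sigma_t(y)|^2\ge\frac12|\sigma^1_t-\sigma^2_t|^2$. When $|X^1_t-X^2_t|\le\varepsilon$, the minimum of the two Gaussian densities has integral at least $2\,\mathbb P(N>1/2)>1/2$.

Put $D:=X^1-X^2$, so that $d\langle D\rangle=|\sigma^1-\sigma^2|^2dt$. We obtain
$$\mathbb E\Big[\mathbf 1_{E_n}\,\inf_t\kappa_t\;\frac1\varepsilon\int_{t_1}^{t_2}\mathbf 1_{\{|D_t|\le\varepsilon\}}\,d\langle D\rangle_t\Big]\le\frac{8\,\Delta(s^\varepsilon)}\varepsilon\longrightarrow0. \tag{3.3}$$

By [RY99, Corollary VI.1.9], the local time of $D$ at zero is the almost sure limit
$$L^0_t(D)=\lim_{\varepsilon\downarrow0}\frac1\varepsilon\int_0^t\mathbf 1_{\{0\le D_u<\varepsilon\}}\,d\langle D\rangle_u .$$
Fatou's lemma and (3.3) show that it is constant on $[t_1,t_2]$, almost surely on $E_n$. The events $E_n$ increase to a set of full measure, because $a^i>0$ almost everywhere. We let $t_1\downarrow\tau_{p-1}$ and $t_2\uparrow\tau_p$. By continuity of the local time, $L^0_{\tau_p}(D)=0$.

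Tanaka's formula now gives, on $[0,\tau_p]$,
$$d(X^1\vee X^2)=\mathbf 1_{\{D>0\}}\,dX^1+\mathbf 1_{\{D\le0\}}\,dX^2 .$$
The drift of this process is minus one half of its quadratic variation. Hence $S^1\vee S^2$ is a local martingale on $[0,\tau_p]$. Each process $S^1\vee S^2-S^i$ is then a nonnegative local martingale that starts from zero, so it vanishes. This completes the induction. Thus $X^1=X^2$, and $\xi^1=\xi^2$ almost everywhere.

Now take an optimal model, which exists by Corollary 3.2. Two copies of it that are conditionally independent given $(B,W)$ must coincide. Therefore $\int_0^t\xi_u\,du$ is a function of $(B,W)$. Jointly with the past of $(B,W)$, it is independent of the increments after $t$, so it is a function of the path up to $t$. Differentiating in $t$ defines $\xi^\star$. Any other optimal model can be realized with the same $(B,W)$, so it has the same functional. Conversely, a model with coefficient $\xi^\star(B,W)$ has the optimal law.

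Finally, apply Proposition 1.5 with $s=0$. The projected model is calibrated, so (1.5) gives $\Delta(0)=0$. This means that $\xi_t=\hat\xi_t(Z_t)$. If each payoff depends on one coordinate, the constraints involve only the laws of the pairs $(B,X_t)$. We may then use the proposition with the single date $T$, for which $Z=X$. ∎

**Corollary 3.4** (Markovian factors). *Let $Y$ be the pathwise unique strong solution of $dY=b(t,Y)\,dt+c(t,Y)\,dB$, with a deterministic initial value and $\mathbb E\int_0^T(|b|+|c|^2)(t,Y_t)\,dt<\infty$. Suppose that $F_t$ depends on $B$ only through $Y_t$, and that each payoff is a function of $(X_{\tau_p},Y_{\tau_p})$ for some $p$. Then, under (1.4), $\xi^\star_t$ is a function of $(t,X_t,Y_t)$.*

*Proof.* Set $\hat\xi(t,x,y)=\mathbb E[\xi^\star_t\mid X_t=x,Y_t=y]$. By [BS13, Corollary 3.7], an Itô process with integrable characteristics has the same time marginals as a weak solution of the equation whose drift and covariance are their conditional expectations given the state.

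For $(X,Y)$, the projected drift is $(-\hat\beta/2,\,b)$. The projected covariance has the square root
$$\begin{pmatrix}\hat\gamma^\top&\sqrt{a(\hat\xi)}\\c&0\end{pmatrix}.$$
Represent the mimicking process with this square root and a Brownian motion $(\hat B,\hat W)$. By pathwise uniqueness, $\hat Y$ is the same functional of $\hat B$ as $Y$ is of $B$. We obtain a calibrated model of cost $\mathbb E\int_0^TF_t(\hat\xi(t,X_t,Y_t))\,dt$. Optimality and strict convexity force $\xi^\star_t=\hat\xi(t,X_t,Y_t)$. ∎

The matrix $c$ may be degenerate, so $Y$ may contain an integrated short rate.

**Remark 3.5** (Some regularity of the surface is necessary). Take the cost of Example 1.2(b) with $V\equiv1$ and $\bar\gamma=0$. For fixed $\beta$ it is minimal only at $\gamma=0$, and it is strictly convex. Consider the surface generated by a continuous local variance $v(x)$ that is bounded above and away from zero. Identity (2.3) still holds, as an identity of measures. By Jensen's inequality, every optimizer then solves
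$$dS=S\sqrt{v(\log S)}\,dW.$$
Barlow [Bar82] constructs a continuous diffusion coefficient, bounded above and away from zero, for which the driftless equation has no strong solution. Placing it on a sufficiently large interval around a large $S_0$ gives a surface with no strong optimizer. So the differentiability in Definition 1.3 cannot be replaced by continuity of the local variance.

### 3.3 Stability of optimal models

We realize all models with the same $(B,W)$. A sequence of models is *asymptotically calibrated* if every limit point of the laws of $(B,X^n)$ has price vector $\pi$ and satisfies the marginal constraints that define $\mathcal A$.

We use the adapted Wasserstein distance of [BBBE20], as in [CCLR26a]. For two semimartingale laws with the same starting point, $\mathcal{AW}_2^2$ is the infimum over bicausal couplings of
$$\mathbb E\big[\operatorname{Tr}\langle M-M'\rangle_T+\operatorname{Var}_{[0,T]}(A-A')^2\big].$$
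Here $M,M'$ are the martingale parts, $A,A'$ are the finite-variation parts, and $\operatorname{Var}$ is the total variation.

**Theorem 3.6** (Convergence of minimizing sequences). *Under the hypotheses of Theorem 3.3, let $(\mathsf M^n)$ be asymptotically calibrated, with $\limsup_nJ(\mathsf M^n)\le\mathcal V(\pi)$. Then*
$$\mathbb E\int_0^T\big(|\xi^n_t-\xi^\star_t|^2+|\sigma^n_t-\sigma^\star_t|^2\big)\,dt\longrightarrow0. \tag{3.4}$$
*If the models $\mathsf M^n$ are strong, the laws of $(B,X^n)$ also converge to the optimal law in $\mathcal{AW}_2$.*

*Proof.* It suffices to prove (3.4) along a subsequence of any given subsequence. The limit model of Lemma 3.1 is calibrated and has cost at most $\mathcal V(\pi)$. It is therefore optimal, and $J(\mathsf M^n)\to\mathcal V(\pi)$. By that lemma and Theorem 3.3, $\Pi(\mathsf M^n)$ converges to the law of $\big((t,B,W),\xi^\star_t(B,W)\big)$.

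Apply the consequence of (3.1) to the function $1\wedge|\xi-\xi^\star_t(B,W)|$. It shows that $\xi^n\to\xi^\star$ in measure, and hence almost everywhere along a further subsequence.

By lower semicontinuity and dominated convergence, the negative part of $F_t(\xi^n_t)-F_t(\xi^\star_t)$ tends to zero in $L^1(dt\otimes\mathbb P)$. The costs converge, so the whole difference tends to zero in $L^1$. By (F1), the family $(\beta^n)^2$ is then uniformly integrable. This proves (3.4).

For a strong model of finite cost, $(B,X)$ generates the completed filtration of $(B,W)$. Indeed, $\xi$ can be read from the covariations, and $W$ can then be recovered because $a>0$. The coupling of $(B,X^n)$ and $(B,X^\star)$ is therefore bicausal. Its cost is at most
$$\mathbb E\int_0^T\big(|\sigma^n_t-\sigma^\star_t|^2+\tfrac T4|\beta^n_t-\beta^\star_t|^2\big)\,dt,$$
which tends to zero. ∎

**Corollary 3.7** (Continuity in the data and the limit of dense quotes). *In each situation below, the models $\mathsf M^n$ converge to the optimal model, both in the sense of (3.4) and in $\mathcal{AW}_2$.*

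1. *The model $\mathsf M^n$ is optimal for $\pi_n$, and $\pi_n\to\pi$ within $\operatorname{ri}(\mathfrak P)$.*
2. *In case (B) with $d=0$, the model $\mathsf M^n$ is optimal for a regular surface $(\mu^n,m^n)$, and $\mu^n/\mu\to1$ and $m^n/m\to1$ uniformly.*
3. *In case (B) with $d=0$, assume also (F3). Let $Q_n\subset(0,T]\times(0,\infty)$ be finite sets such that every maturity–strike pair is a limit of points $(t_n,K_n)\in Q_n$. On $Q_n$, let put quotes be given that differ from the prices of the surface by at most $\eta_n\ge0$, where $\eta_n\to0$. The model $\mathsf M^n$ minimizes $J$ among the models that match these quotes to within $\eta_n$.*

*Proof.* In the first situation, the convex function $\mathcal V$ is continuous on $\operatorname{ri}(\mathfrak P)$, and the models are strong by Theorem 3.3. Theorem 3.6 applies.

In the second, choose positive numbers $\delta_n\to0$ that bound $|\mu^n/\mu-1|$ and $|m^n/m-1|$. Lemma 1.4 applies to the pair
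$$(2\delta_n)^{-1}\big(\mu^n-(1-2\delta_n)\mu,\ m^n-(1-2\delta_n)m\big).$$
Mix the resulting model, with weight $2\delta_n$, and the optimizer for $\mu$. The mixture is calibrated to $\mu^n$, so $J(\mathsf M^n)\le\mathcal V+C\delta_n$. Theorems 3.3 and 3.6 conclude.

In the third, the optimizer for the surface is feasible for every $n$. Hence $\mathsf M^n$ exists by Lemma 3.1, and $J(\mathsf M^n)\le\mathcal V$. Passing to the limit in $\mathbb E(K_n-S^n_{t_n})^+$ shows that every limit law has the put prices of the surface, and therefore its marginals. This gives (3.4).

It remains to show that $\mathsf M^n$ is strong. Consider case (A) for the puts in $Q_n$, with value function $\mathcal V_n$ and admissible set $\mathfrak P_n$. For $\psi\in C_c^\infty((0,T]\times\mathbb R)$ with a fixed support and small derivatives, Lemma 1.4 applies to
$$(\mu+\mathcal L^*\psi,\ m+\partial_t\psi).$$
This perturbation changes the put price at $(t,K)$ by $\frac12K\psi(t,\log K)$. The exact prices on $Q_n$ therefore lie in the interior of $\mathfrak P_n$.

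The price vector of $\mathsf M^n$ minimizes $\mathcal V_n$ over a box that contains these exact prices. By [Roc70, Theorem 27.4], a convex function has a subgradient at any point where it attains its minimum over a polyhedron that meets the relative interior of its domain. Thus (1.4) holds at that price vector, and Theorem 3.3 shows that $\mathsf M^n$ is strong. ∎

## Appendix A. Verification of the cost assumptions

We call $\frac12(f(u)+f(u'))-f\big(\frac{u+u'}2\big)$ the midpoint gap of $f$. For a function of one variable, it is at least $\frac18(u-u')^2$ times the minimum of $f''$ between $u$ and $u'$. We also use the inequality
$$(u-u')^2\ge\max(u,u')\,(\sqrt u-\sqrt{u'})^2. \tag{A.1}$$

**Example 1.2(a).** We have
$$f''(u)=\alpha(\alpha^2-1)(u^{\alpha-1}+u^{-\alpha-1})\ge c/u$$
for some $c>0$. By (A.1), condition (F2) holds with $\kappa_t=c/(8(1+V_t))$. With $u=a/\bar a_t$, we have $\beta\le V_t(1+u)$. Since $1+\alpha>2$, Young's inequality gives (F1), with $h$ a polynomial in $V$. Finally, $f(u/2)+f(3u/2)\le C(1+f(u))$, which is (F3).

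**Example 1.2(b).** The function $\phi(a)=a\log\frac a{1+a}$ satisfies
$$-1\le\phi\le0,\qquad-\log(1+1/a)\le\phi'(a)\le0,\qquad\phi''(a)=\frac1{a(1+a)^2}.$$
Both $\phi$ and $-\log$ are convex and nonincreasing, and $a(\xi)$ is concave. Hence $\Phi_t$ is convex. With $A=\max(a,a')$, its midpoint gap is at least
$$\tfrac14(\beta-\beta')^2+\tfrac14(|\gamma|^2-|\gamma'|^2)^2+\tfrac14|\gamma-\gamma'|^2+\frac{(a-a')^2}{8A(1+A)^2}.$$
The first two terms add up to at least $\frac18(a-a')^2$. Since $A+(1+A)^{-2}\ge\frac14$, inequality (A.1) gives (F2) with $\kappa=1/32$.

Set $h^0_t=C(1+V_t^2+|\log\bar a_t|^2)$. For $C$ large enough, Young's inequality and the bounds on $\phi$ and $\phi'$ give
$$\tfrac12\beta^2+\bar a_t\log^-a-h^0_t\le F_t(\xi)\le4\beta^2+\bar a_t\log^-a+h^0_t .$$
Conditions (F1), (F3) and (F4) follow, with $h$ a multiple of $h^0$. For the last of these, use $\bar a_t\log^-\beta\le V_t^2+\beta^{-2}$.
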